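\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Ex}[Lem]{Example}

\begin{document}

\begin{center}
{\bfseries\Large Stability and sharp finite-sample rates for the\\[2mm]
monotone representation of generalized $\psi$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy and P\'ales proved that if $\psi$ is smooth and the generalized
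$\psi$-estimator exists for every sample size, then a positive factor depending
only on the parameter makes $\psi$ decreasing in the parameter. We remove the
smoothness assumption and show that the theorem is stable, with the best
possible constant. Our main result is a finite-sample form of the theorem for
bounded $\psi$ whose positive and negative parts have comparable size. If the
estimator exists for a single sample size $n$, then $\psi$ has a monotone
representation up to an error of order $n^{-2/3}$. If it exists for all sample
sizes up to $n$, the error is of order $n^{-1}$. Both orders are optimal, even
for infinitely differentiable $\psi$. In the first case, the estimator differs
from a strictly convex $M$-estimator by no more than the effect of replacing
$O(n^{1/3})$ observations, and this order is optimal too.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be observations, and let an unknown parameter range over a
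real interval. Following Huber \cite{Hub64}, one can estimate the parameter by
minimizing $t\mapsto\sum_i\varrho(x_i,t)$, which gives an $M$-estimator, or by
solving $\sum_i\psi(x_i,t)=0$, which gives a $\psi$-estimator. The two methods
are linked by $\psi=-\partial_2\varrho$, so the monotonicity of $\psi$ in $t$
corresponds to the convexity of the minimization problem. Barczy and P\'ales
\cite{BarPal2} generalized $\psi$-estimators by asking for a point of sign change
in place of a zero. In \cite{BarPal} they showed that, for smooth $\psi$, the
existence of this estimator for all sample sizes forces a hidden monotonicity of
$\psi$. We determine how much of this monotonicity is forced by one sample size,
without any smoothness.

In what follows, $X$ is a nonempty set, $\Theta\subseteq\RR$ is a nonempty open
interval, and $\NN$ is the set of positive integers. The words increasing and
decreasing are meant in the weak sense. The length of an interval $I$ is denoted
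by $|I|$. The next definition is taken from \cite{BarPal2,BarPal}.

\begin{Def}
Let $\Psi(X,\Theta)$ be the set of functions $\psi:X\times\Theta\to\RR$ such
that, for each $z\in X$, we have $\psi(z,s)>0>\psi(z,t)$ for some $s<t$. Such a
function has the property $[T_n]$ if, for each $\bx=(x_1,\dots,x_n)\in X^n$,
there is a point $\vartheta_{n,\psi}(\bx)\in\Theta$ such that
\[
 \sum_{i=1}^n\psi(x_i,t)
 \begin{cases}>0&\text{for }t<\vartheta_{n,\psi}(\bx),\\
 <0&\text{for }t>\vartheta_{n,\psi}(\bx).\end{cases}
\]
The map $\vartheta_{n,\psi}$, or briefly $\vartheta_n$, is the \emph{generalized
$\psi$-estimator}. If the sum also vanishes at $\vartheta_n(\bx)$ for all $\bx$,
then $\psi$ has the property $[Z_n]$. The property $[T]$ means $[T_n]$ for all
$n\in\NN$. The corresponding subclasses are denoted by $\Psi[T_n](X,\Theta)$,
$\Psi[T_1,\dots,T_n](X,\Theta)$, and so on.
\end{Def}

Repeating one observation $n$ times shows that $[T_n]$ implies $[T_1]$ and
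$[Z_n]$ implies $[Z_1]$. For $x,y\in X$, put
\[
 \Theta_{x,y}:=\{t\in\Theta:\psi(x,t)<0<\psi(y,t)\},\qquad
 R_{x,y}(t):=-\frac{\psi(x,t)}{\psi(y,t)},\quad t\in\Theta_{x,y}.
\]
Under $[Z_1]$, the set $\Theta_{x,y}$ consists of the points $t$ with
$\vartheta_1(x)<t<\vartheta_1(y)$. The result that we improve is the following.

\begin{Thm}[Barczy and P\'ales {\cite[Theorem 2.1]{BarPal}}]\label{Thm_BP}
Let $\psi\in\Psi[Z_1](X,\Theta)$. Suppose that each $\psi(z,\cdot)$ is
continuously differentiable on $\Theta\setminus\{\vartheta_1(z)\}$, and that each
$t\in\Theta$ satisfies $\vartheta_1(x)<t<\vartheta_1(y)$ for some $x,y\in X$.
Then all the functions $R_{x,y}$ are increasing if and only if there is a locally
absolutely continuous $p:\Theta\to(0,\infty)$ such that each $p\,\psi(z,\cdot)$
is decreasing on $\Theta$ and locally absolutely continuous on
$\Theta\setminus\{\vartheta_1(z)\}$.
\end{Thm}

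The ratios $R_{x,y}$ are increasing whenever $[T_n]$ holds for infinitely many
$n$, see \cite[Theorem 1]{BarPal2}. On this basis, \cite[Theorem 2.2]{BarPal}
writes the estimator of a smooth $\psi$ with the property $[T]$ as a convex
$M$-estimator. Theorem \ref{Thm_BP} was motivated by work of Dar\'oczy and
P\'ales \cite{DarPal82} and P\'ales \cite{Pal88} on deviation and quasideviation
means. There are close relatives in other fields. Quah and Strulovici
\cite{QuaStr} used the monotonicity of such ratios to characterize when weighted
sums of single crossing functions are single crossing. Finocchiaro and Frongillo
\cite{FinFro} constructed convex losses for continuous elicitable real-valued
statistics on finite sample spaces, under regularity conditions. All these results
are qualitative, and they use arbitrary weights or arbitrarily large samples. We
are not aware of an earlier finite-sample version.

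To measure the distance from monotonicity, let
\[
 u(t):=\sup_{z\in X}\psi(z,t),\qquad v(t):=-\inf_{z\in X}\psi(z,t),\qquad
 \omega(t):=u(t)+v(t).
\]

\begin{Def}
We call $\psi$ \emph{two-sided} if $u$ and $v$ are positive (possibly infinite).
For $0<\beta\leq\frac12$, we call $\psi$ \emph{$\beta$-balanced} if
$0<\omega<\infty$ and $\min(u,v)\geq\beta\omega$ on $\Theta$. A $\beta$-balanced
$\psi$ is \emph{$\ve$-representable} if there are $p:\Theta\to(0,\infty)$ and
$\varphi:X\times\Theta\to\RR$, decreasing in its second variable, such that
\[
 \Big|\frac{\varphi(z,t)}{p(t)}-\psi(z,t)\Big|\leq\ve\,\omega(t),
 \qquad z\in X,\ t\in\Theta.
\]
\end{Def}

Under $[Z_1]$, two-sidedness is the assumption on $\vartheta_1$ in Theorem
\ref{Thm_BP}. Balancedness is its quantitative form, and it is natural in robust
statistics. For a location estimator with a bounded monotone score, the largest
admissible $\beta$ is the breakdown point, see Huber and Ronchetti
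\cite[Section 3.2]{HubRon}.

The paper is organized as follows. In Section \ref{Sec_stab}, we prove Theorem
\ref{Thm_BP} without differentiability, continuity, measurability or the property
$[Z_1]$. It is the case $K=1$ of a stability theorem: if the ratios are increasing
up to a factor $K$, then $p\psi$ is decreasing up to the same factor (Theorem
\ref{Thm_stab}). Section \ref{Sec_rates} contains the main result, Theorem
\ref{Thm_main}. For a $\beta$-balanced $\psi$ and large $n$, it gives
$\ve$-representability with
\[
 \ve=\frac{4000}{\beta n^{2/3}}\quad\text{under }[T_n],\qquad\qquad
 \ve=\frac{2}{n-2}\quad\text{under }[T_1],\dots,[T_n].
\]
The first bound rests on the distribution of fractions with small denominators.
We then compare $\vartheta_n$ with a strictly convex $M$-estimator (Theorem
\ref{Thm_convex}). In Section \ref{Sec_opt}, we show that both orders are optimal
within the class of functions considered in Theorem \ref{Thm_BP}.

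\section{Stability of the monotone representation}\label{Sec_stab}

In this section, $K(s,t)\geq1$ is a real number defined for $s<t$ in $\Theta$,
and it is assumed to be increasing in $t$. A set $E\subseteq\Theta$ is called a
lower set if $s\in E$ whenever $s\in\Theta$ and $s<t\in E$. Upper sets are defined
symmetrically. The functions $A$ and $B$ in the next proof are difference
analogues of the extremal logarithmic derivatives used in \cite{BarPal}. For
approximate monotonicity of a single function, see Goswami and P\'ales
\cite{GosPal}.

\begin{Lem}\label{Lem_sandwich}
Let $\psi:X\times\Theta\to\RR$. For each $z\in X$, let $E_z$ be a lower set on
which $\psi(z,\cdot)>0$, and let $D_z$ be an upper set on which
$\psi(z,\cdot)<0$. Assume that $\bigcup_zE_z=\bigcup_zD_z=\Theta$, and that
$R_{x,y}(s)\leq K(s,t)R_{x,y}(t)$ for all $x,y\in X$ and all $s<t$ in
$D_x\cap E_y$. Then there is $p:\Theta\to(0,\infty)$ such that, for all $z\in X$,
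\begin{equation}\label{K_dec}
\begin{aligned}
 p(t)\psi(z,t)&\leq K(s,t)\,p(s)\psi(z,s)&&\text{for $s<t$ in $E_z$},\\
 K(s,t)\,p(t)\psi(z,t)&\leq p(s)\psi(z,s)&&\text{for $s<t$ in $D_z$}.
\end{aligned}
\end{equation}
\end{Lem}

\begin{proof}
For $s<t$, let
\[
 A(s,t):=\sup\Big\{\frac{\psi(x,s)}{\psi(x,t)}:s\in D_x\Big\},\qquad
 B(s,t):=\inf\Big\{\frac{\psi(y,s)}{\psi(y,t)}:t\in E_y\Big\}.
\]
Both sets are nonempty and consist of positive numbers. By assumption $A\leq KB$,
so $A$ and $B$ are positive and finite. Since the $D_x$ are upper sets and the
$E_y$ are lower sets,
\[
 A(r,t)\leq A(r,s)A(s,t),\qquad B(r,t)\geq B(r,s)B(s,t),\qquad r<s<t.
\]
The inequalities \eqref{K_dec} are equivalent to
\begin{equation}\label{sandwich}
 \frac{A(s,t)}{K(s,t)}\leq\frac{p(t)}{p(s)}\leq K(s,t)B(s,t),\qquad s<t.
\end{equation}

We first solve \eqref{sandwich} on finite subsets of $\Theta$, by induction.
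Suppose that $p$ is a solution on a nonempty finite set $F$, and let $t>\max F$.
A suitable value $p(t)$ exists provided that
\[
 p(r)A(r,t)\leq K(r,t)K(s,t)\,p(s)B(s,t),\qquad r,s\in F.
\]
For $r=s$, this follows from $A\leq KB$. For $r<s$, it follows from
\[
 p(r)A(r,t)\leq p(r)A(r,s)A(s,t)\leq K(r,s)p(s)\cdot K(s,t)B(s,t)
\]
and $K(r,s)\leq K(r,t)$. For $s<r$, it follows from
\[
 p(r)A(r,t)\leq p(s)K(s,r)B(s,r)\cdot K(r,t)B(r,t)
 \leq K(s,r)K(r,t)\,p(s)B(s,t)
\]
and $K(s,r)\leq K(s,t)$.

Now fix $t_0\in\Theta$ and require $p(t_0)=1$. The conditions \eqref{sandwich}
involving $t_0$ confine each $p(t)$ to a compact subinterval of $(0,\infty)$. In
the product of these intervals, each condition \eqref{sandwich} defines a closed
set, and any finitely many of these sets have a common point. By Tychonoff's
theorem, all of them have a common point.
\end{proof}

\begin{Thm}\label{Thm_stab}
Let $\psi\in\Psi[T_1](X,\Theta)$ be two-sided.
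\begin{enumerate}[(i)]
\item If $R_{x,y}(s)\leq K(s,t)R_{x,y}(t)$ for all $x,y\in X$ and all $s<t$ in
$\Theta_{x,y}$, then there is $p:\Theta\to(0,\infty)$ satisfying \eqref{K_dec}
with $E_z=\{t:\psi(z,t)>0\}$ and $D_z=\{t:\psi(z,t)<0\}$.
\item All the functions $R_{x,y}$ are increasing if and only if there is
$p:\Theta\to(0,\infty)$ such that $p\,\psi(z,\cdot)$ is decreasing for all
$z\in X$.
\item Assume also $[Z_1]$. If each $\psi(z,\cdot)$ is continuous, locally
absolutely continuous or locally Lipschitz on $\Theta\setminus\{\vartheta_1(z)\}$,
then every $p$ as in (ii) has the same property on $\Theta$.
\end{enumerate}
\end{Thm}

\begin{proof}
By $[T_1]$, the sign of $\psi(z,t)$ is decreasing in $t$. Hence (i) follows from
Lemma \ref{Lem_sandwich}, and the case $K=1$ gives the ``only if'' part of (ii).
Conversely, given $p$, the function $R_{x,y}$ is the quotient of the positive
increasing function $-p\,\psi(x,\cdot)$ and the positive decreasing function
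$p\,\psi(y,\cdot)$, so it is increasing.

For (iii), note that every point of $\Theta$ lies in one of the open intervals
$\Theta_{x,y}$. For $s<t$ in this interval,
\[
 \ln|\psi(x,s)|-\ln|\psi(x,t)|\leq\ln p(t)-\ln p(s)
 \leq\ln\psi(y,s)-\ln\psi(y,t).
\]
Thus the increments of $\ln p$ are controlled by those of two functions having
the property in question.
\end{proof}

Parts (ii) and (iii) contain Theorem \ref{Thm_BP}. The next example shows that the
factor in the conclusion of (i) cannot be reduced.

\begin{Ex}
Let $X=\Theta=\RR$, and let $K>1$ be a constant. Let $\psi(x,t)$ be $1$ for $t<x$,
$0$ for $t=x$, $-K$ for $x<t<x+1$, and $-1$ for $t\geq x+1$. The ratios take only
the values $1$ and $K$, so the assumption of (i) holds. Suppose that \eqref{K_dec}
holds with a constant $K'<K$. Given $s<t$, choose $x$ with $x<s<x+1<t$. This gives
$p(t)\geq(K/K')p(s)$. Subdividing $[0,1]$, we get $p(1)\geq(K/K')^jp(0)$ for all
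$j\in\NN$, which is impossible.
\end{Ex}

\section{Monotone representation from finitely many sample sizes}\label{Sec_rates}

Fix $0<\beta\leq\frac12$. We adjoin two new points to $X$ and write
$X^*:=X\cup\{x_*,y_*\}$. A function $f:X^*\to\RR$ is called \emph{normalized} if
\[
 f(x_*)\leq f\leq f(y_*)=f(x_*)+1\qquad\text{and}\qquad
 a_f:=-f(x_*)\in[\beta,1-\beta].
\]
In this case $|f|\leq1$, and $w_f:=f+a_f$ takes values in $[0,1]$. The
\emph{$f$-sum} of a sample $(z_1,\dots,z_n)\in(X^*)^n$ is $\sum_if(z_i)$. We write
$f\succeq_ng$ if no sample of size $n$ has a negative $f$-sum and a positive
$g$-sum. In particular, $f\succeq_ng$ excludes $f(z)<0<g(z)$.

A $\beta$-balanced $\psi$ determines the normalized functions $f_t$, $t\in\Theta$,
given by
\[
 f_t(z):=\frac{\psi(z,t)}{\omega(t)}\quad(z\in X),\qquad
 f_t(x_*):=-\frac{v(t)}{\omega(t)},\qquad f_t(y_*):=\frac{u(t)}{\omega(t)}.
\]

\begin{Lem}\label{Lem_adjoin}
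If $\psi\in\Psi[T_n](X,\Theta)$ is $\beta$-balanced, then $f_s\succeq_nf_t$ for
all $s<t$.
\end{Lem}

\begin{proof}
Suppose that a sample has a negative $f_s$-sum and a positive $f_t$-sum. Replace
$y_*$ by a point $y\in X$ with $f_t(y)$ close to $f_t(y_*)$. This does not increase
the $f_s$-sum, and the $f_t$-sum stays positive. Next, replace $x_*$ by a point
$x\in X$ with $f_s(x)$ close to $f_s(x_*)$. This does not decrease the $f_t$-sum,
and the $f_s$-sum stays negative. The resulting sample $\bx\in X^n$ satisfies
$t\leq\vartheta_n(\bx)\leq s$, a contradiction.
\end{proof}

\begin{Lem}\label{Lem_crude}
If $f$ and $g$ are normalized and $f\succeq_ng$, then
\[
 a_g\geq a_f-\frac1n\qquad\text{and}\qquad
 g\leq f+\frac1\beta\Big(|a_g-a_f|+\frac1n\Big).
\]
\end{Lem}

\begin{proof}
Put $a:=a_f$ and $a':=a_g$. Let $g(z)>0$, so that $f(z)\geq0$. Then
$w:=w_f(z)\geq a$ and $w':=w_g(z)>a'$. The sample with $j$ copies of $z$ and $n-j$
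copies of $x_*$ has $f$-sum $jw-na$ and $g$-sum $jw'-na'$. Hence no $j/n$ satisfies
$a'/w'<j/n<a/w$. Both bounds lie in $(0,1]$, so $a/w-a'/w'\leq1/n$, and therefore
$aw'-a'w\leq1/n$. For $z=y_*$, this is the first assertion. In general, it gives
\[
 a\big(g(z)-f(z)\big)=(aw'-a'w)+(a'-a)(w-a)\leq\frac1n+|a'-a|,
\]
which proves the second assertion at $z$. If $f(z)<0$, apply this to the pair
$(-g,-f)$, with $x_*$ and $y_*$ interchanged. In the remaining case,
$g(z)\leq0\leq f(z)$.
\end{proof}

Adding up these errors over many steps would be too wasteful. We obtain a better
one-step estimate from fractions with small denominators. We use the standard fact
that consecutive Farey fractions $h/q<h'/q'$ of order $Q$ satisfy $h'q-hq'=1$ and
$q+q'\geq Q+1$, see \cite[Chapter III]{HarWri}. Up to the constant, the second
bound below is due to Kruyswijk and Meijer \cite{KruMei}, and the exact asymptotics
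were found by Balazard and Martin \cite{BalMar}. We include a short proof.

\begin{Lem}\label{Lem_KM}
Let $M\in\NN$, and let $k_j$ be the least denominator of a fraction in
$[\frac{j-1}M,\frac jM]$, where $1\leq j\leq M$. Then
$\sum_j1/k_j\leq3\sqrt M$ and $\sum_jk_j\leq6M^{3/2}$.
\end{Lem}

\begin{proof}
For each $k$, at most $2k$ indices $j$ satisfy $k_j=k$. So the terms with
$k_j\leq\sqrt M$ contribute at most $2\sqrt M$ to the first sum. The other terms
contribute at most $\sqrt M$.

Let $s\geq1$ be real. If $k_j>s$, then the $j$-th interval lies in a gap between
consecutive Farey fractions of order $\lfloor s\rfloor$, with denominators
$q\leq q'$, say. Here $q'>s/2$ and $1/(qq')>1/M$. Thus $q<2M/s$, and the gap is
shorter than $2/(qs)$. At most $2q$ gaps have an endpoint with denominator $q$, so
the gaps in question have total length at most $8M/s^2$. Hence
$\#\{j:k_j>s\}\leq\min(M,8M^2/s^2)$, and this is trivially true for $0<s<1$ as
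well. Integration over $s>0$ gives $\sum_jk_j\leq2\sqrt8\,M^{3/2}$.
\end{proof}

\begin{Lem}\label{Lem_gamma}
For each integer $N\geq2$, there is a step function $\gamma:[0,1]\to[0,264N]$ with
$\int_0^1\gamma\leq600\sqrt N$ and with the following property. If an interval
$J=[w,w']\subseteq[0,1]$ meets $[\frac1N,1-\frac1N]$ and
$|J|\geq\min(w,1-w)/N$, then $J$ contains a reduced fraction $h/q$ such that
$0<h<q\leq48N$ and
\[
 \frac1q+2q|J|\leq\int_J\gamma.
\]
\end{Lem}

\begin{proof}
Let $M:=8N$. For $1\leq i<M$, divide $[i,i+1]$ into
$M_i:=\lceil M/i\rceil\leq2M/i$ closed intervals of equal length. Their images
under $r\mapsto1/(1+r)$ cover $[\frac1{M+1},\frac12]$. These images and their
reflections in $\frac12$ will be called inner cells. Together with the two end
cells $[0,\frac1{M+1}]$ and $[\frac M{M+1},1]$, they form a subdivision of $[0,1]$.

In each cell $I$, we mark a reduced fraction and denote its denominator by $q_I$.
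In an end cell, we mark the inner endpoint, so $q_I=M+1$. If $I$ is the image of
one of the subintervals of $[i,i+1]$, take a fraction $l/k$ in that subinterval
with the least denominator, and mark $k/(k+l)$. Reflected cells get the reflected
marks. For an inner cell belonging to $i$, we have $k\leq M_i$ and
\begin{equation}\label{cells}
 (i+1)k\leq q_I\leq(i+2)k,\qquad
 \frac1{M_i(i+2)^2}\leq|I|\leq\frac1{M_i(i+1)^2}.
\end{equation}
Moreover, an inner cell $I=[\frac1{1+r_1},\frac1{1+r_0}]$ has length
$\frac1{M_i(1+r_0)(1+r_1)}\leq\frac1{M(1+r_1)}$. Thus, for every inner cell,
\begin{equation}\label{cell_small}
 |I|\leq\min(\xi,1-\xi)/M,\qquad\xi\in I.
\end{equation}

Define $\gamma:=1/(q_I|I|)+4q_I$ in the interior of each cell $I$, and $\gamma:=0$
at the endpoints. By \eqref{cells}, we have $q_I\leq6M=48N$ and
$1/(q_I|I|)\leq9M$. These bounds also hold for the end cells, so
$\gamma\leq33M=264N$. The integral of $\gamma$ over an end cell is at most $5$. For
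an inner cell, \eqref{cells} gives
\[
 \int_I\gamma=\frac1{q_I}+4q_I|I|\leq\frac1i\Big(\frac1k+\frac{4k}{M_i}\Big).
\]
Least denominators do not change under integer translations. Hence Lemma
\ref{Lem_KM} yields
\[
 \int_0^1\gamma\leq10+2\sum_{i<M}\frac{27\sqrt{M_i}}i
 \leq10+216\sqrt N\sum_{i=1}^\infty i^{-3/2}\leq600\sqrt N.
\]

Let $J$ be as in the statement. Every $\xi\in J$ satisfies
$\min(\xi,1-\xi)\leq\min(w,1-w)+|J|\leq2N|J|$. By \eqref{cell_small}, each inner
cell meeting $J$ has length at most $|J|/4$. The same is true of an end cell
meeting $J$, because in that case $|J|\geq1/N-1/M=7/M$. Consequently, the cells
contained in $J$ have total length at least $|J|/2$. Among their marks, let $h/q$
have the least denominator. Then
\[
 \frac1q+2q|J|\leq\sum_{I\subseteq J}\Big(\frac1{q_I}+4q_I|I|\Big)
 \leq\int_J\gamma.\qedhere
\]
\end{proof}

Now suppose that $n\geq(1100/\beta)^3$, and put
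\[
 N:=\lceil n^{2/3}\rceil,\qquad m:=\beta n/2.
\]
Then $2\leq N\leq\min(n,2n^{2/3})$ and $m\geq264N$. Let $G(w)$ be the integral over
$[0,w]$ of the function that equals $\gamma/m$ on $[\frac1N,1-\frac1N]$ and equals
$1$ elsewhere. The function $G$ is increasing and $1$-Lipschitz on $[0,1]$, its
derivative is at least $\gamma/m$ almost everywhere, and
\begin{equation}\label{Gamma}
 0\leq G\leq\Gamma:=\frac2N+\frac{600\sqrt N}m\leq\frac{1700}{\beta n^{2/3}}.
\end{equation}
The next lemma is the key step. It bounds each one-step error by an increment of
this single function, so that the errors will telescope.

\begin{Lem}\label{Lem_step}
Let $n$, $N$ and $G$ be as above. Let $f$ and $g$ be normalized, with
$f\succeq_ng$ and $a_g=a_f+1/N$. Then there is
$\mu\in\big[\frac{1-a_g}{1-a_f},\frac{a_g}{a_f}\big]$ such that
\[
 g(z)-\mu f(z)\leq G(w_g(z))-G(w_f(z)),\qquad z\in X^*.
\]
\end{Lem}

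\begin{proof}
Write $a:=a_f$, $a':=a_g$, $\mu_0:=(1-a')/(1-a)$ and $\mu_1:=a'/a$. For
$\mu\in[\mu_0,\mu_1]$, put $\delta:=g-\mu f$. Call $z$ \emph{bad for $\mu$} if the
asserted inequality fails at $z$.

\emph{Step 1: properties of bad points.} We have $\delta(y_*)\leq0$, with equality
for $\mu=\mu_0$, and $\delta(x_*)\leq0$, with equality for $\mu=\mu_1$. Also,
$a\delta(y_*)+(1-a)\delta(x_*)=-1/N$, so $|\delta(y_*)|+|\delta(x_*)|\geq1/N$. Let
$w:=w_f(z)$ and $w':=w_g(z)$. Since
\[
 f(z)=wf(y_*)+(1-w)f(x_*),\qquad g(z)=wg(y_*)+(1-w)g(x_*)+w'-w,
\]
we obtain
\begin{equation}\label{drift}
 w'-w=\delta(z)+w|\delta(y_*)|+(1-w)|\delta(x_*)|
 \geq\delta(z)+\frac{\min(w,1-w)}N.
\end{equation}
Suppose that $z$ is bad. Then $G(w')-G(w)<\delta(z)\leq w'-w$. As $G$ is
$1$-Lipschitz, this forces $w<w'$, and hence $\delta(z)>0$. It also forces $[w,w']$
to meet $[\frac1N,1-\frac1N]$, because $G$ has slope $1$ outside this interval. By
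\eqref{drift}, Lemma \ref{Lem_gamma} applies. It gives a reduced fraction
$h/q\in[w,w']$ with
\begin{equation}\label{bad}
 0<h<q,\qquad 2q\leq m,\qquad m\,\delta(z)>\frac1q+2q(w'-w).
\end{equation}
Finally, $\delta(z)>0$ implies that either $g(z)>0$, in which case $f(z)\geq0$, or
$f(z)<0$, in which case $g(z)\leq0$. We call $z$ positive in the first case and
negative in the second.

\emph{Step 2: choice of two points.} Assume that the lemma is false. Let $U_+$ and
$U_-$ be the sets of those $\mu$ for which there is a positive, respectively
negative, bad point. These sets are relatively open and cover $[\mu_0,\mu_1]$. By
connectedness, either they intersect, or $\mu_1\in U_+$, or $\mu_0\in U_-$.
Accordingly, we find $\mu$ and $x,y\in X^*$ such that one of the following holds:
\begin{enumerate}[(a)]\itemsep=0pt
\item $x$ is a negative bad point and $y$ is a positive bad point;
\item $x=x_*$, $\delta(x)=0$, and $y$ is a positive bad point;
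\item $y=y_*$, $\delta(y)=0$, and $x$ is a negative bad point.
\end{enumerate}
In each case, $f(x)<0\leq f(y)$ and $\delta(x),\delta(y)\geq0$.

\emph{Step 3: a sample with sums near zero.} Let $S_j$ and $S_j'$ be the $f$-sum
and the $g$-sum of the sample with $j$ copies of $y$ and $n-j$ copies of $x$. Both
change by at most $1$ when $j$ increases by $1$. Let $l$ be the least index with
$S_l\geq0$. Then $1\leq l\leq n$ and $-1\leq S_{l-1}<0\leq S_l<1$. Since
$f\succeq_ng$, we have $S'_{l-1}\leq0$, and so $S'_l\leq1$. Take $j:=l$ if
$\mu\geq1$, and $j:=l-1$ if $\mu<1$. Write $S:=S_j$ and $S':=S_j'$, so that
$(\mu-1)S\geq0$.

Some bad point $z\in\{x,y\}$ occurs at least $m$ times in this sample. In case (a),
this is clear, as $m\leq n/2$. In case (b), $-1\leq S=jw_f(y)-na$ gives
$j\geq\beta n-1\geq m$. In case (c), $1\geq S=n(1-a)-(n-j)(1-w_f(x))$ gives
$n-j\geq\beta n-1\geq m$. Consequently,
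\begin{equation}\label{gain}
 S'-S=(\mu-1)S+j\delta(y)+(n-j)\delta(x)\geq m\,\delta(z),
 \qquad -1\leq S<S'\leq1.
\end{equation}

\emph{Step 4: an exchange of observations.} Let $w$, $w'$ and $h/q$ belong to this
point $z$ as in Step 1. By \eqref{bad} and \eqref{gain}, there is an integer $i$
with
\[
 -S'+2q\Big(w'-\frac hq\Big)<\frac iq<-S-2q\Big(\frac hq-w\Big),
\]
because the two bounds differ by more than $1/q$. In particular, $|i|<q$. As $h$
and $q$ are coprime, there is an integer $\ell\in[q,2q)$ for which
$d:=(i+\ell h)/q$ is an integer. Since $\ell h\geq q$ and $\ell(q-h)\geq q$, we
have $0<d<\ell$. Also $\ell<m$, so we may replace $\ell$ copies of $z$ by $d$
copies of $y_*$ and $\ell-d$ copies of $x_*$. The new sample again has size $n$.
Its $f$-sum and $g$-sum are
\[
 S+d-\ell w=S+\frac iq+\ell\Big(\frac hq-w\Big)<0,\qquad
 S'+d-\ell w'=S'+\frac iq-\ell\Big(w'-\frac hq\Big)>0.
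\]
This contradicts $f\succeq_ng$.
\end{proof}

\begin{Thm}\label{Thm_main}
Let $\psi\in\Psi(X,\Theta)$ be $\beta$-balanced, and let $n\in\NN$.
\begin{enumerate}[(i)]
\item If $\psi$ has the property $[T_n]$ and $n\geq(1100/\beta)^3$, then $\psi$ is
$\ve$-representable with $\ve=4000\,\beta^{-1}n^{-2/3}$.
\item If $\psi$ has the properties $[T_1],\dots,[T_n]$ and $n>1/\beta$, then $\psi$
is $\ve$-representable with $\ve=2/(n-2)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) It suffices to find $P:\Theta\to[\beta,1/\beta]$ such that
\begin{equation}\label{pairwise}
 P(t)f_t-P(s)f_s\leq\ve\big(P(s)+P(t)\big),\qquad s<t.
\end{equation}
Indeed, $\varphi(z,t):=\sup_{r\geq t}P(r)(f_r(z)-\ve)$ is then decreasing in $t$
and satisfies $|\varphi(z,t)-P(t)f_t(z)|\leq\ve P(t)$, so we can take
$p:=P/\omega$. Since $[\beta,1/\beta]^\Theta$ is compact, it is enough to obtain
\eqref{pairwise} for $s,t$ in a given finite set
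$\{t_1<\dots<t_L\}\subset\Theta$.

For $t\in[t_1,t_L]$, define $g_t$ by piecewise linear interpolation of
$f_{t_1},\dots,f_{t_L}$. Each $g_t$ is normalized. By Lemma \ref{Lem_adjoin}, the
sequence of $f_{t_i}$-sums of a fixed sample has no positive term after a negative
one. Its piecewise linear interpolant inherits this property. Thus
$g_s\succeq_ng_t$ for all $s<t$ in $[t_1,t_L]$.

The function $a(t):=a_{g_t}$ is continuous. Put $a_j:=a(t_1)+j/N$, and let
$\tau_0<\dots<\tau_\nu$ be the first points at which it takes the values
$a_0,\dots,a_\nu$, where $\nu$ is as large as possible. Consider the blocks
$I_j:=[\tau_j,\tau_{j+1})$ for $j<\nu$, and $I_\nu:=[\tau_\nu,t_L]$. By Lemma
\ref{Lem_crude} and the choice of the points $\tau_j$, we have
$a_j-1/n\leq a(t)\leq a_j+1/N$ on the closure of $I_j$. A second application of
that lemma gives
\begin{equation}\label{block}
 g_t\leq g_s+\kappa\quad\text{for $s\leq t$ in the closure of a block},
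 \qquad\kappa:=\frac3{\beta N}\leq1.
\end{equation}

Let $\mu_j$ be given by Lemma \ref{Lem_step} for the pair
$g_{\tau_j},g_{\tau_{j+1}}$. Put $P_0:=1$, $P_{j+1}:=P_j/\mu_j$, and $P:=P_j$ on
$I_j$. By the bounds on $\mu_j$, the sequence $P_ja_j$ is increasing, the sequence
$P_j(1-a_j)$ is decreasing, and $|P_{j+1}-P_j|\leq\kappa P_j$. It follows that
$\beta\leq P_j\leq1/\beta$, and that
\[
 \max(P_j-P_{j+1},0)\leq P_j(1-a_j)-P_{j+1}(1-a_{j+1}).
\]
Fix $z\in X^*$, and let $G_j:=G(g_{\tau_j}(z)+a_j)\in[0,\Gamma]$. For $i\leq k$,
Lemma \ref{Lem_step} and summation by parts yield
\begin{equation}\label{nodes}
\begin{aligned}
 P_kg_{\tau_k}(z)-P_ig_{\tau_i}(z)
 &\leq\sum_{j=i}^{k-1}P_{j+1}(G_{j+1}-G_j)\\
 &=P_kG_k-P_iG_i+\sum_{j=i}^{k-1}(P_j-P_{j+1})G_j\leq\Gamma(P_i+P_k).
\end{aligned}
\end{equation}

Let $s<t$, with $s\in I_i$ and $t\in I_k$. If $i=k$, then \eqref{block} gives
$P_kg_t-P_ig_s\leq\kappa P_i$. If $i<k$, then \eqref{block} and \eqref{nodes} give
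\begin{align*}
 P_kg_t&\leq P_{i+1}g_{\tau_{i+1}}+\Gamma(P_{i+1}+P_k)+\kappa P_k\\
 &\leq P_ig_s+2\kappa P_i+\Gamma(2P_i+P_k)+\kappa P_k.
\end{align*}
By \eqref{Gamma}, we have $2\Gamma+2\kappa\leq\ve$. This proves \eqref{pairwise} on
the finite set.

(ii) For $z\in X$, define a lower and an upper set by
\begin{align*}
 E_z&:=\{t:(n-1)\psi(z,r)>v(r)\text{ for some }r\geq t\},\\
 D_z&:=\{t:(n-1)\psi(z,r)<-u(r)\text{ for some }r\leq t\}.
\end{align*}
Apply Lemma \ref{Lem_adjoin} to $n-1$ copies of $z$ together with $x_*$ or $y_*$.
This gives $(n-1)\psi(z,\cdot)\geq v$ on $E_z$ and $(n-1)\psi(z,\cdot)\leq-u$ on
$D_z$. Hence $1/(n-1)\leq R_{x,y}\leq n-1$ on $D_x\cap E_y$. Since $\beta>1/n$, we
have $(n-1)u>v$ and $(n-1)v>u$. So both families of sets cover $\Theta$.

Let $s<t$ belong to $D_x\cap E_y$, and suppose that $R_{x,y}(t)<R_{x,y}(s)$. No
fraction $c/d$ with $c,d\in\NN$ and $c+d\leq n$ lies strictly between these values,
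since otherwise $c$ copies of $y$ and $d$ copies of $x$ would violate $[T_{c+d}]$.
Both values therefore lie in $[c/d,c'/d']$ for two consecutive reduced fractions of
this kind. Now $c/(c+d)$ and $c'/(c'+d')$ are consecutive Farey fractions of order
$n$. Thus $c'd-cd'=1$ and
\[
 2cd'+1=cd'+c'd\geq(c+d'-1)+(c'+d-1)\geq n-1.
\]
It follows that $R_{x,y}(s)/R_{x,y}(t)\leq1+1/(cd')\leq K:=n/(n-2)$.

Let $p$ be given by Lemma \ref{Lem_sandwich} for this constant $K$, and put
\[
 \varphi(z,t):=\begin{cases}
 \sup\{p(r)\psi(z,r):r\geq t,\ r\in E_z\}&\text{if }t\in E_z,\\
 \inf\{p(r)\psi(z,r):r\leq t,\ r\in D_z\}&\text{if }t\in D_z,\\
 0&\text{otherwise}.\end{cases}
\]
This function is decreasing in $t$. On $E_z\cup D_z$, the quotient $\varphi/p$ lies
between $\psi$ and $K\psi$, by \eqref{K_dec}. Elsewhere, $|\psi|\leq\omega/(n-1)$.
In both cases, $|\varphi/p-\psi|\leq2\omega/(n-2)$.
\end{proof}

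The proof uses the properties $[T_j]$ only to exclude sums that are first negative
and later positive, and it does not need $\Theta$ to be open. For an unbounded
$\psi$, the theorem therefore applies to every $\beta$-balanced restriction of
$\psi$ to a set $X_0\times\Theta_0$, where $X_0\subseteq X$ and $\Theta_0$ is a
subinterval of $\Theta$.

Next, we pass from the function $\psi$ to its estimator. For $\bx\in X^n$, let
$\vartheta^{-k}_{n,\psi}(\bx)$ and $\vartheta^{+k}_{n,\psi}(\bx)$ be the infimum
and the supremum of $\vartheta_{n,\psi}(\bx')$ over all $\bx'\in X^n$ that differ
from $\bx$ in at most $k$ coordinates. The following is a finite-sample counterpart
of \cite[Theorem 2.2]{BarPal}. As there, the convex loss is obtained by
integration.

\begin{Thm}\label{Thm_convex}
Let $\psi\in\Psi[T_n](X,\Theta)$ be $\beta$-balanced and $\ve$-representable, where
$0<\ve\leq\beta/2$. Then there is $\varphi\in\Psi[T](X,\Theta)$, strictly
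decreasing in its second variable, such that
$\vartheta_{1,\varphi}=\vartheta_{1,\psi}$ and, for every integer $k$ with
$5\ve n<k\leq n$,
\begin{equation}\label{bracket}
 \vartheta^{-k}_{n,\psi}(\bx)\leq\vartheta_{n,\varphi}(\bx)
 \leq\vartheta^{+k}_{n,\psi}(\bx),\qquad\bx\in X^n.
\end{equation}
Moreover, there is $\varrho:X\times\Theta\to\RR$, strictly convex in its second
variable, such that $\vartheta_{n,\varphi}(\bx)$ is the unique minimizer of
$\sum_i\varrho(x_i,\cdot)$ for every $\bx\in X^n$.
\end{Thm}

\begin{proof}
Let $p$ and $\varphi_0$ be given by $\ve$-representability. Put
$U(t):=\sup_z\varphi_0(z,t)$ and $V(t):=-\inf_z\varphi_0(z,t)$. These differ from
$pu$ and $pv$, respectively, by at most $\ve p\omega$. Hence $0<U,V\leq2p\omega$.
Since $U$ is decreasing and $V$ is increasing, $p\omega$ is bounded below by a
constant $c>0$.

The function $\varphi_1:=\varphi_0+2\ve(U-V)$ is decreasing in $t$. As
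$\ve\leq\frac14$, it satisfies
\[
 |\varphi_1/p-\psi-2\ve(u-v)|\leq(\ve+4\ve^2)\omega\leq2\ve(u+v).
\]
Thus $-4\ve v\leq\varphi_1/p-\psi\leq4\ve u$. Let $\varphi_2$ be
$\max(\varphi_1,0)$ where $\psi>0$, $\min(\varphi_1,0)$ where $\psi<0$, and $0$
where $\psi=0$. Then $\varphi_2$ is decreasing in $t$ and lies between $\varphi_1$
and $p\psi$. Finally, put
\[
 \varphi(z,t):=\varphi_2(z,t)+\ve\beta c\tanh\big(\vartheta_{1,\psi}(z)-t\big).
\]
This function is strictly decreasing in $t$ and changes sign at
$\vartheta_{1,\psi}(z)$. Every finite sum $\sum_i\varphi(x_i,\cdot)$ is strictly
decreasing and takes both signs, so $\varphi$ has the property $[T]$. Since
$\beta c\leq p\min(u,v)$, we have
\[
 -5\ve v\leq\varphi/p-\psi\leq5\ve u.
\]

Let $t<\vartheta_{n,\varphi}(\bx)$. Then $S:=\sum_i\psi(x_i,t)>-5\ve nu(t)$. After
deleting the $k$ smallest terms, the remaining sum is at least
$(1-k/n)S\geq-5\ve nu(t)$. Replace the deleted observations by copies of a point
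$y$ with $k\psi(y,t)>5\ve nu(t)$. The new sum is positive, so
$\vartheta^{+k}_{n,\psi}(\bx)\geq t$. This proves the second inequality in
\eqref{bracket}, and the first is symmetric. The last assertion holds with
$\varrho(z,t):=-\int_{\vartheta_{1,\psi}(z)}^t\varphi(z,s)\,\dd s$.
\end{proof}

Under the assumptions of Theorem \ref{Thm_main}(i), we can therefore take
$k=\lfloor20000\,n^{1/3}/\beta\rfloor+1$ in \eqref{bracket}. Under those of Theorem
\ref{Thm_main}(ii), we can take $k=11$ as soon as $n\geq\max(23,2+4/\beta)$.

\section{Optimality of the rates}\label{Sec_opt}

We construct examples on $[0,1]$ and extend them to $\Theta=\RR$ by the next lemma.
Here smooth means infinitely differentiable.

\begin{Lem}\label{Lem_ext}
Let $\cG$ be a finite family of bounded smooth functions on $\RR$, each decreasing
on $(-\infty,0]$ and on $[1,\infty)$. Suppose that $g_-,g_+\in\cG$ satisfy
$\sup g_-<0<\inf g_+$ and $g_-\leq g\leq g_+$ for all $g\in\cG$. Let
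$X:=\cG\times\NN$. Then there is $\psi\in\Psi(X,\RR)$, smooth in its second
variable, such that $u=g_+$, $v=-g_-$, and $\psi((g,j),\cdot)=g$ on $[0,1]$.
Moreover, $\psi$ has the property $[Z_n]$ for each $n$ such that every sum of $n$
members of $\cG$ (with repetitions) has a negative derivative at each of its zeros
in $[0,1]$.
\end{Lem}

\begin{proof}
Let $\sigma(t):=\exp(-1/t)$ for $t>0$, and $\sigma(t):=0$ for $t\leq0$. Put
\[
 \psi((g,j),t):=g(t)+\sigma\Big(\frac{t-1}j\Big)\big(g_-(t)-g(t)\big)
 +\sigma\Big(-\frac tj\Big)\big(g_+(t)-g(t)\big).
\]
This lies between $g_-(t)$ and $g_+(t)$, and it tends to $g(t)$ as $j\to\infty$. So
$u=g_+$ and $v=-g_-$. For fixed $(g,j)$, it is positive near $-\infty$ and negative
near $\infty$.

For $t>1$, we have $\partial_2\psi\leq\frac1j\sigma'(\frac{t-1}j)(g_--g)\leq0$, and
the last inequality is strict wherever $\psi\geq0$. Similarly, for $t<0$, we have
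$\partial_2\psi\leq0$, with strict inequality wherever $\psi\leq0$. A vanishing sum
has both a nonnegative and a nonpositive term. Hence $\sum_i\psi(x_i,\cdot)$ has a
negative derivative at each zero outside $[0,1]$. If the same is true in $[0,1]$,
then this sum has exactly one zero, where it changes sign from positive to
negative.
\end{proof}

\begin{Thm}\label{Thm_opt}
Let $c:=10^{-6}$ and $n\geq40$. In each of the following two cases, there are a
countable set $X$ and a $\frac16$-balanced $\psi\in\Psi(X,\RR)$, smooth in its
second variable, with the stated properties.
\begin{enumerate}[(i)]
\item $\psi$ has the property $[Z_n]$ and is not $cn^{-2/3}$-representable.
Moreover, if some $\varphi\in\Psi[T_n](X,\RR)$, decreasing in its second variable,
satisfies \eqref{bracket} with an integer $k\geq0$, then $k+1\geq cn^{1/3}$.
\item $\psi$ has the properties $[Z_1],\dots,[Z_n]$ and is not
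$cn^{-1}$-representable.
\end{enumerate}
\end{Thm}

\begin{proof}
Fix a smooth increasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on
$[1,\infty)$, and $\chi'\leq2$. Suppose that $|\varphi/p-\psi|\leq e$ on
$X\times[0,1]$, where $e$ is a constant, $p>0$, and $\varphi$ is decreasing in $t$.
Then
\begin{equation}\label{necessary}
 p(t)\big(\psi(z,t)-e\big)\leq p(s)\big(\psi(z,s)+e\big),
 \qquad z\in X,\ 0\leq s<t\leq1.
\end{equation}
In both examples, we shall have $\omega\leq3$ on $[0,1]$. So
$\ve$-representability implies \eqref{necessary} with $e=3\ve$.

(i) \emph{Step 1: the construction.} Let
\[
 Q:=\lfloor n^{1/3}\rfloor,\qquad H:=Q+\frac12,\qquad\alpha:=\frac Hn\leq\frac14,
 \qquad N:=14Q^2,\qquad\eta:=\frac1{8N}.
\]
Let $\|\cdot\|$ denote the distance to the nearest integer. For $1\leq i\leq N$,
call $I_i:=[\frac{i-1}N,\frac iN]$ \emph{resonant} if
$\|\frac12-dt\|\leq H/(2N)$ for some $t\in I_i$ and some $d\in\{1,\dots,Q\}$. In
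that case, $\|\frac12-dt\|\leq3H/(2N)$ throughout $I_i$. For each $d$, the latter
inequality holds on a subset of $[0,1]$ of measure at most $3H/N$. Since
$3HQ/N<\frac12$, at least $N/2$ of the intervals are nonresonant.

Choose a smooth decreasing $r:\RR\to[\frac12,3]$ with $r(t)=2-t$ on $[0,1]$. Let
$\cG$ consist of
\[
 g_+:=\alpha+r,\qquad g_0:=\alpha,\qquad g_-:=\alpha-1,\qquad
 g_i(t):=\alpha-1+\eta\chi(Nt-i+1),
\]
where $i$ runs over the indices of the nonresonant intervals. Let $\psi$ be given
by Lemma \ref{Lem_ext}. Then $\omega=1+r$, $u/\omega\geq\frac13$ and
$v/\omega\geq\frac3{16}$, so $\psi$ is $\frac16$-balanced.

\emph{Step 2: the property $[Z_n]$.} Consider a sum of $n$ members of $\cG$, of
which $d$ equal $g_+$ and $b$ are negative. On $[0,1]$, it has the form
\[
 S(t)=H+d(2-t)-b+\lambda(t),\qquad 0\leq\lambda\leq b\eta,\quad
 0\leq\lambda'\leq b/4,
\]
where $\lambda'=0$ outside the nonresonant intervals. Let $S(t)=0$. Then
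$b\leq\frac43(H+2d)$. If $d>Q$, then $b<4d$, so $S'(t)\leq-d+b/4<0$. If $d\leq Q$,
then $b\leq4H$, and so
\[
 \big\|\tfrac12-dt\big\|\leq\lambda(t)\leq4H\eta=\frac H{2N}<\frac12.
\]
Hence $d\geq1$, and $t$ belongs to no nonresonant interval. Thus $S'(t)=-d<0$. By
Lemma \ref{Lem_ext}, $\psi$ has the property $[Z_n]$.

\emph{Step 3: the distance from monotonicity.} We show that no positive $p$
satisfies \eqref{necessary} with $e:=n^{-2/3}/2240$. Note that $e\leq\eta/20$ and
$e\leq\alpha/1000$. Let $\pi_i:=p(\frac iN)/p(\frac{i-1}N)$. If $I_i$ is
nonresonant, then \eqref{necessary} for $g_i$ gives
\[
 \pi_i\geq\frac{1-\alpha-e}{1-\alpha-\eta+e}\geq1+0.9\eta\geq\exp(0.8\eta).
\]
For every $i$, \eqref{necessary} for $g_-$ gives
\[
 \pi_i\geq\frac{1-\alpha-e}{1-\alpha+e}\geq1-3e\geq\exp(-0.2\eta).
\]
Therefore $p(1)/p(0)\geq\exp(0.3N\eta)>1.03$. On the other hand, \eqref{necessary}
for $g_0$ gives $p(1)/p(0)\leq(\alpha+e)/(\alpha-e)\leq1001/999$. This is a
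contradiction. In particular, $\psi$ is not $cn^{-2/3}$-representable.

\emph{Step 4: the distance from monotone estimators.} Let $\varphi$ and $k$ be as
in the statement. We may assume that $k+1\leq n/20$. Fix $t\in[0,1]$. If
$\sum_if_t(x_i)>k$, then, by continuity, $\sum_i\psi(x_i,t')>k\omega(t')$ for some
$t'>t$. Replacing at most $k$ observations leaves this sum positive. Hence
$\vartheta_{n,\varphi}(\bx)\geq\vartheta^{-k}_{n,\psi}(\bx)\geq t'$, and so
$\sum_i\varphi(x_i,t)>0$. Symmetrically, $\sum_if_t(x_i)<-k$ implies
$\sum_i\varphi(x_i,t)<0$.

Let $x_0:=(g_-,1)$ and $y_0:=(g_+,1)$. Then $f_t(x_0)\leq-\frac16$,
$f_t(y_0)\geq\frac16$ and $f_t(y_0)-f_t(x_0)=1$. Constant samples show that
$\varphi(x_0,t)<0<\varphi(y_0,t)$. Put
\[
 p(t):=\frac{\varphi(y_0,t)-\varphi(x_0,t)}{\omega(t)},\qquad
 \Delta(z):=\frac{\varphi(z,t)}{p(t)\omega(t)}-f_t(z).
\]
Then $\Delta(x_0)=\Delta(y_0)$. Let $z\in X$ and $0\leq j\leq n/20$. Consider the
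samples with $j$ copies of $z$ and $n-j$ entries from $\{x_0,y_0\}$. Their
$f_t$-sums form a progression with difference $1$, running from below $-n/20$ to
above $n/20$. So one of the sums lies in $(k,k+1]$, and one lies in $[-k-1,-k)$.
The corresponding sums of $\varphi(\cdot,t)$ are positive and negative,
respectively. It follows that
\[
 |j\Delta(z)+(n-j)\Delta(x_0)|<k+1.
\]
Taking $j=0$ and $j=\lfloor n/20\rfloor\geq n/40$, we get
$|\Delta(z)|\leq80(k+1)/n$. Thus $|\varphi/p-\psi|\leq240(k+1)/n$ on
$X\times[0,1]$. By Step 3, $240(k+1)/n>n^{-2/3}/2240$, whence $k+1\geq cn^{1/3}$.

(ii) Let $\cG$ consist of $g_-:=-1$ and $g_+:=1+(1+\chi)/(3n)$. A nonempty sum of
at most $n$ members never vanishes, because it is not an integer if $g_+$ occurs,
and it is negative otherwise. Lemma \ref{Lem_ext} gives a $\frac16$-balanced $\psi$
with the properties $[Z_1],\dots,[Z_n]$. If \eqref{necessary} holds with $e<1$,
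then
\[
 \frac{1-e}{1+e}\leq\frac{p(1)}{p(0)}\leq\frac{1+\frac1{3n}+e}{1+\frac2{3n}-e}.
\]
This gives $\frac1{3n}\leq(4+\frac1n)e$, so $e\geq1/(15n)$. Hence $\psi$ is not
$cn^{-1}$-representable.
\end{proof}

\section{Concluding remarks}

The monotone representation of generalized $\psi$-estimators needs no regularity of
$\psi$, and it is stable under multiplicative errors in the ratio condition. For
each fixed $\beta\leq\frac16$, Theorems \ref{Thm_main} and \ref{Thm_opt} determine
the worst-case distance of a $\beta$-balanced $\psi$ from monotonicity up to a
constant factor. It is of order $n^{-2/3}$ when the estimator exists for the sample
size $n$, and of order $n^{-1}$ when it exists for all sample sizes up to $n$. The
examples of Section \ref{Sec_opt} satisfy the standing assumptions of Theorem
\ref{Thm_BP}, so no finite set of sample sizes suffices for an exact
representation. We have not optimized the numerical constants, and we do not claim
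that the dependence on $\beta$ in Theorem \ref{Thm_main}(i) is the best possible.

\end{document}
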